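# Mean-Based Subgroup Discovery over Monotone Descriptions with $D$ Thresholds in Near-$n^{D/2}$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive subgroup discovery can handle a numerical target without discretizing it. Numerical attributes in the descriptions are harder: on $n$ instances, a description with $D$ free thresholds can have on the order of $n^D$ instantiations. We show that, for the standard mean-based and rank-sum measures, about the square root of this effort suffices. For every fixed $D\ge3$ and every monotone Boolean combination of $D$ threshold selectors, the convex hull of all attainable pairs of subgroup size and target sum can be computed exactly in expected time $O(n^{D/2}\log^{O(D)}n)$ on a real RAM. This one hull yields an optimal subgroup for all of these measures, whenever some subgroup deviates in the desired direction. For conjunctions of $d\ge2$ intervals, the exponent is $d$. This matches the classical bound for the linear impact measure, whereas known techniques give $d+1$ for nonlinear measures. Unions of boxes and rules with exceptions are covered as well. We also give a top-$k$ algorithm, and we show that constraints on the subgroup size raise the exponent of the hull computation by at most $1/2$.

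**Keywords** subgroup discovery · numerical data · exhaustive search · pruning · convex hull · algorithms

## 1 Introduction

Subgroup discovery searches for describable parts of a dataset in which a target behaves unusually. Numerical data enters this task in two places, the target and the descriptions. Lemmerich et al. (2016) developed data structures and optimistic estimates for exhaustive mining with a numerical target. They take the selectors as given, and their experiments discretize every numerical describing attribute into ten intervals. They name the joint treatment of numerical targets and numerical descriptions as a task for future work.

The obstacle is the size of the search space. On $n$ instances, there can be $\Theta(n^{2d})$ conjunctions of $d$ intervals, and optimistic estimates do not guarantee that fewer are visited. The impact measure is a known exception. It is a sum over the covered instances, so its optimum is a maximum-weight box, which can be found in time $O(n^d)$ (Barbay et al. 2014). The mean test, the variance reduction and the Mann–Whitney measure divide such a sum by a nonlinear function of the subgroup size. The best position of each threshold then depends on all the others, and the algorithm for sums no longer applies.

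In this paper, we attain the exponent of the linear case for these measures, in every dimension and for a larger class of descriptions. Consider a monotone Boolean combination of a fixed number $D$ of threshold selectors. We write $\tilde O$ to suppress factors $\log^{O(D)}n$ and constants that depend on $D$. The results are as follows.

1. For $D\ge3$, the convex hull of all attainable pairs (size, target sum) can be computed in expected time $\tilde O(n^{D/2})$ (Theorem 7). Each of the above measures can then be maximized in time $O(n)$, provided its maximum is positive.
2. For $D\ge2$ and any one of these measures, the $k$ best descriptions with positive score can be found in expected time $\tilde O(n^{D/2}+k\sqrt n)$ (Theorem 8).
3. For $D\ge2$, the hull under lower and upper limits on the subgroup size can be computed in expected time $\tilde O(n^{(D+1)/2})$ (Theorem 9).

We divide the search space into $\tilde O(n^{D/2})$ cells in which the thresholds contribute additively. Solving each cell separately would cost another factor $\sqrt n$. The main contribution is an exact pruning test that takes polylogarithmic time per cell on average. The test can be run in two ways, and we have no sufficient bound for either way alone. However, we can bound the *product* of their total costs within classes of similar cells, so running both in parallel is fast.

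The results concern asymptotic running time, and no experiments are reported. The algorithms use exact real arithmetic and may need $\tilde O(n^{D/2})$ memory. Their output is always correct, and expectations refer only to their own random choices. Every instance counts once towards the subgroup size. Median-based and variance-based measures, including the t-score, are not covered.

Section 2 reviews earlier work. Section 3 fixes the notation, and Section 4 relates the interestingness measures to the hull. Section 5 develops the data representations, the pruning test and the algorithms. Section 6 concludes, and the appendix proves a counting lemma.

## 2 Related Work

Morishita and Sese (2000) represent a subgroup by a *stamp point*, which consists of its size and target sum, and use convexity to derive bounds. Lemmerich et al. (2016) generalize these bounds to measures that are estimable by ordering. Boley et al. (2017) extend them to dispersion-corrected measures. Exhaustive algorithms for numerical describing attributes were proposed by Grosskreutz and Rüping (2009) and, with a numerical target, by Millot et al. (2020). Their pruning does not come with a smaller worst-case exponent.

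For a single interval, convex measures can be optimized in linear or near-linear time by Minkowski sums of hulls (Bernholt et al. 2009; Mampaey et al. 2012). For $d\ge2$ intervals and a linear measure, Barbay et al. (2014) obtain $O(n^d)$, using the algorithm of Chan (2013) in higher dimensions. Fernández Goycoolea et al. (2026) optimize linear objectives over Boolean combinations of $b$ planar boxes in time $O(n^{2b})$. Both bounds have the form $n^{D/2}$. Backurs et al. (2016) reduced weighted clique problems to the maximum-weight box problem. Since faster algorithms for weighted cliques have recently been reported (arXiv:2612.27091, Theorem C.1), we do not claim that the exponent $D/2$ is optimal.

Nonlinear measures on rectangles are also studied as scan statistics. Agarwal et al. (2006) and Matheny and Phillips (2018) give approximation algorithms, and the latter list $O(n^4)$ as the known exact bound in the plane. A better exact bound follows by probing the hull with linear optimizations (Eisner and Severance 1976). The hull can have $\Theta(n)$ vertices, so this takes time $O(n^{d+1})$. We know of no smaller published bound for numerical targets.

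Several of our tools are borrowed. Decompositions into about $n^{D/2}$ cells with non-interacting coordinates go back to Overmars and Yap (1991). We construct a different one, because we need bounds on its projections. Our tables adapt the hull representation of Overmars and van Leeuwen (1981), and the monotonicity of maximizers is a standard argument (Topkis 1978). The random sampling follows Clarkson and Shor (1989) and Gärtner and Welzl (2001). The new ingredients are the pruning test, its amortized analysis, and the product inequality of Lemma 1.

## 3 Background

This section introduces the description language and the statistics of a subgroup.

### 3.1 Templates

A dataset has $n\ge2$ instances. Each instance $c$ has a real target value $T(c)$, and $\mu$ denotes the mean of these values. A *threshold selector* has the form $A(c)\le t$ or $A(c)\ge t$, where $A$ is a numerical attribute.

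A *template* is a monotone Boolean combination of $D\ge2$ threshold selectors whose thresholds can be chosen independently. We call these selectors its *sides*. Several sides may use the same attribute. The template may also contain fixed selectors, for example on nominal attributes. Formally, each instance $c$ comes with a monotone function $\varphi_c:\{0,1\}^D\to\{0,1\}$. It decides from the truth values of the sides whether $c$ is covered.

*Example 1* A conjunction of $d$ intervals, that is, a box, is a template with $D=2d$. A union of $b$ boxes has $D=2bd$. A box minus a second box has $D=4d$, because the complement of a box is a disjunction of threshold selectors. The rule "at least three of five threshold conditions hold" has $D=5$.

For each side $j$, sort the instances in the order in which they come to satisfy the selector as its threshold is relaxed. Break ties arbitrarily, and let $r_j(c)\in\{1,\dots,n\}$ be the resulting rank. Let $m$ be the smallest power of four greater than $n$, so that $m\le4n$. A vector of *positions* $x\in\{0,\dots,m-1\}^D$ defines the subgroup
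$$sg(x)=\{c:\ \varphi_c([r_1(c)\le x_1],\dots,[r_D(c)\le x_D])=1\}.$$

A position $y$ is *admissible* for side $j$ if $y\le n$ and it does not separate equal attribute values. A vector is admissible if all its coordinates are. The admissible vectors represent exactly the instantiations of the template, so ties need no further treatment. We write $x[j\to y]$ for the vector $x$ with coordinate $j$ replaced by $y$.

### 3.2 Stamp Points

The stamp point of $x$ is $(K(x),W(x))$, where
$$K(x)=|sg(x)|,\qquad W(x)=\sum_{c\in sg(x)}T(c).$$
Since the template is monotone, $K$ is nondecreasing in every coordinate. The target values may have any signs.

After $\tilde O(n)$ preprocessing, any stamp point can be computed in time $\tilde O(1)$. To see this, expand each $\varphi_c$ as a multilinear polynomial. Then $K(x)$ and $W(x)$ are sums of $2^D$ weighted dominance queries, which range trees answer in polylogarithmic time (Bentley 1980).

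The *upper hull* of a nonempty set of stamp points is their least concave majorant, defined between the smallest and the largest size. Its *vertices* are its endpoints and breakpoints. They are stamp points with distinct sizes, so there are at most $n+1$ of them. Negating the target turns the lower hull into the upper hull. It therefore suffices to compute upper hulls.

## 4 Interestingness Measures and the Hull

Let $\Delta(x)=W(x)-\mu K(x)$.

**Definition 1** Let $g:\{0,\dots,n\}\to\mathbb R_{\ge0}$ be concave and positive on $\{1,\dots,n-1\}$. The *ratio measure* with denominator $g$ is $q(x)=\Delta(x)/g(K(x))$. We set $q(x)=0$ if $K(x)\in\{0,n\}$.

We assume that the values of $g$ are available as a table. Many of the measures surveyed by Lemmerich et al. (2016) reduce to this form.

1. *Mean-based measures.* For $a\in[0,1]$, the measure $q^a_{mean}=K^a(W/K-\mu)$ has the denominator $K^{1-a}$. Its symmetric version is the larger of the scores for $T$ and $-T$.
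2. *Variance reduction and interclass variance.* These equal $\Delta^2/(K(n-K))$ and $n\Delta^2/(K(n-K))$. They rank subgroups like the symmetric version of the ratio measure with denominator $\sqrt{K(n-K)}$.
3. *Rank-sum measures.* Replace the target values by their ranks. The Mann–Whitney measure is then proportional to $\Delta/\sqrt{K(n-K)}$, and the AUC measure is $\frac12-\Delta/(K(n-K))$.

For $\tau\ge0$, the function $G_\tau(t)=\mu t+\tau g(t)$ is concave, and
$$q(x)>\tau\iff W(x)>G_\tau(K(x)).\tag{1}$$
If $K(x)\in\{0,n\}$, then $\Delta(x)=0$ and both statements are false.

**Theorem 1** *If a ratio measure has a positive maximum on a set of stamp points, then it attains this maximum at a vertex of their upper hull.*

*Proof* Let $\tau$ be the maximum of zero and the scores of the vertices. By (1), no vertex lies above $G_\tau$. Since $G_\tau$ is concave, no stamp point lies above it. By (1) again, no score exceeds $\tau$. □

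The upper and lower hulls together also contain a maximizer of every convex function of the stamp point. For binary targets, this includes $\chi^2$ and information gain.

*Example 2* Six instances with distinct values of one attribute have the targets $-4,5,-1,3,1,-4$, in this order. For the template of one interval, the upper hull has the vertices $(0,0),(1,5),(4,8),(6,0)$. The maximum of $q^a_{mean}$ is thus $\max(5,\,8/4^{1-a})$ for every $a\in[0,1]$.

## 5 Efficient Exhaustive Search over Numerical Thresholds

We first describe two data representations. We then derive the pruning test and use it in three algorithms.

In Sections 5.1 and 5.2, $G:\{0,\dots,n\}\to\mathbb R$ is a given concave function. An admissible vector $x$ *violates* $G$ if $W(x)>G(K(x))$. A set of vectors violates $G$ if it contains such a vector. Put $\lambda_t=G(t+1)-G(t)$ for $t<n$, and $\lambda_n=\lambda_{n-1}$. These slopes are nonincreasing, and
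$$G(t')\le G(t)+\lambda_t(t'-t)\qquad(0\le t,t'\le n).\tag{2}$$

### 5.1 Data Representations

#### 5.1.1 Cells

For a power of two $N$, a *dyadic interval* of length $N$ is a set of positions $\{iN,\dots,(i+1)N-1\}$. An interval $[l,h]$ on side $j$ *cuts* the instance $c$ if $l<r_j(c)\le h$. If it does not cut $c$, then the truth value of side $j$ for $c$ is constant on the interval.

Let $J_j^N(x)$ be the dyadic interval of length $N$ that contains $x_j$. Two distinct sides $i,j$ *collide* at scale $N$ for $x$ if some instance is cut by both $J_i^N(x)$ and $J_j^N(x)$. There are no collisions at scale 1, and a collision persists at all larger scales.

**Definition 2** Let $N_j(x)$ be the largest power of two $N\le\sqrt m$ at which side $j$ collides with no other side. The *cell* of $x$ is $\prod_jJ_j^{N_j(x)}(x)$. If $N_j(x)<\sqrt m$, the *partner* $p(j)$ is the side of smallest index that collides with $j$ at scale $2N_j(x)$.

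**Theorem 2** *The cells partition the position vectors. Lengths and partners are constant on each cell. No instance is cut by two intervals of the same cell.*

*Proof* Let $x'$ lie in the cell of $x$, and take distinct sides with $N_i(x)\le N_j(x)$. No instance is cut by both $J_i^{N_j(x)}(x)$ and $J_j^{N_j(x)}(x)$. These intervals contain the corresponding intervals of the cell, which proves the last claim.

They also contain $J_i^N(x')$ and $J_j^N(x')$ for all $N\le N_j(x)$. At these scales, $i$ and $j$ therefore collide neither for $x$ nor for $x'$. At larger scales, $x$ and $x'$ have the same intervals on both sides. Thus $x$ and $x'$ have exactly the same collisions, and the other claims follow. □

The *type* of a cell is its list of lengths and partners. There are $\tilde O(1)$ types. In a family of cells of one type, a *$j$-line* is a maximal subfamily whose cells have the same intervals on all sides other than $j$. Let $\Lambda_j$ be the number of $j$-lines. Lemma 1 in the appendix shows that such a family has at most $(4m)^{D/2}$ cells, and that
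$$\Lambda_u\Lambda_vN_uN_v\le(4m)^D\qquad\text{for all }u\ne v.\tag{3}$$

**Theorem 3** *There are $\tilde O(n^{D/2})$ cells, and they can be listed in time $\tilde O(n^{D/2})$.*

*Proof* The count follows from Lemma 1. To list the cells, start with all $m^{D/2}$ products of dyadic intervals of length $\sqrt m$, and call every side open. In each box, close the open sides that collide with no other open side at the current scale. Halve the remaining open sides, and recurse on the resulting boxes.

A closed side has no collisions at smaller scales, so it can be ignored from then on. Hence side $j$ is closed exactly at scale $N_j$, and the leaves of the recursion are the cells. The depth is $O(\log n)$, and each collision test is a planar range query. □

#### 5.1.2 Chains

Fix a side $j$, a dyadic interval $J=[l,h]$ of length at most $\sqrt m$, and a vector $x$. The instances in
$$E=sg(x[j\to h])\setminus sg(x[j\to l])$$
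are called *pivotal*, and the triple $(j,J,E)$ is a *chain*. For $y\in J$, let $K_E(y)$ and $W_E(y)$ be the number and the target sum of the instances $c\in E$ with $r_j(c)\le y$. These are the changes in $K$ and $W$ when side $j$ moves from $l$ to $y$. Each dyadic interval $J'\subseteq J$ defines a *subchain*, whose pivotal instances are those of $E$ that $J'$ cuts.

If $J$ contains an admissible position, we define two queries for integers $t$:

- For $0\le t\le n-|E|$, let $a(t)$ be the smallest admissible $y\in J$ that maximizes $W_E(y)-G(t+K_E(y))$.
- For $0\le t\le n$, let $b(t)$ be the smallest admissible $y\in J$ that maximizes $W_E(y)-\lambda_tK_E(y)$.

Thus $a(t)$ is the best position if $t$ other instances are covered, and $b(t)$ is the best position if $G$ is replaced by its tangent at $t$.

If $|J|>1$, let $\alpha$ be the smallest $t$ for which $a(t)$ lies in the right half of $J$, or $\infty$ if there is none. Define $\beta$ in the same way from $b$. These *switch values* depend only on the chain and on $G$.

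**Theorem 4** *The queries have the following properties.*

*(i) Both $a$ and $b$ are nondecreasing.*

*(ii) If $a(t-1)\ne a(t)$, then some subchain with a nonempty pivotal set has $\alpha=t+K_E(l')$, where $l'$ is the left end of its interval. If $b(t-1)\ne b(t)$, then some subchain with a nonempty pivotal set has $\beta=t$.*

*(iii) After $\tilde O(n^{D/2})$ preprocessing, both queries take time $\tilde O(1)$ for any given $j$, $J$ and $x$.*

*Proof* (i) Let $y<y'$, so that $K_E(y)\le K_E(y')$. In both queries, the objective at $y'$ minus the objective at $y$ is nondecreasing in $t$, because $G$ is concave. If $y'$ is strictly better than $y$ at $t$, it therefore remains so at $t+1$. Hence the smallest maximizer cannot decrease.

(ii) Consider a subchain with interval $J'$, left end $l'$ and queries $a',b'$. By the definitions,
$$a(t)\in J'\ \Rightarrow\ a(t)=a'(t+K_E(l')),\qquad b(t)\in J'\ \Rightarrow\ b(t)=b'(t).\tag{4}$$
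Take the smallest dyadic $J'$ that contains both $a(t-1)$ and $a(t)$. The former lies in its left half and the latter in its right half. By (4) and (i), the switch value of $a'$ is $t+K_E(l')$. The pivotal set is nonempty, since $a'$ would otherwise be constant. The argument for $b$ is the same.

(iii) Let $|J|=N$. For each side $i\ne j$, count the instances that are cut by $J$ and satisfy $r_i(c)\le x_i$. Call these $D-1$ counts the *state* of $x$ for $J$. The state determines $E$, and it can be found by binary search in presorted lists. Since $J$ cuts fewer than $N$ instances, it has at most $N^{D-1}$ states. For one side and one length, the total number of states is at most
$$(m/N)\,N^{D-1}\le m^{D/2}.$$

We store $\alpha$ and $\beta$ for every side, interval and state. A query compares $t$ with the stored value and continues in the appropriate half, using (4). It ends after $O(\log n)$ steps.

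The tables are filled in order of increasing length, using one representative vector per state. For a given $t$, we query both halves and compare the two results, omitting a half that has no admissible position. This tells us which half contains the answer. By (i), binary search on $t$ then yields the switch value in time $\tilde O(1)$. □

*Example 3* Let $J=[0,3]$, with all positions admissible. Suppose that the pivotal instances have ranks $1,2,3$ and targets $4,-3,5$. Then $b(t)=0$ if $\lambda_t\ge4$, $b(t)=1$ if $1\le\lambda_t<4$, and $b(t)=3$ if $\lambda_t<1$. The first switch is stored at $[0,1]$ and the second at $[0,3]$.

### 5.2 Exact Pruning of Cells

We now determine which cells violate $G$. Cells without an admissible vector are discarded from here on.

#### 5.2.1 A Monotone Path of Candidates

Consider a cell $\prod_j[l_j,h_j]$ with lower corner $l=(l_1,\dots,l_D)$. Its chain on side $j$ is the one defined by $[l_j,h_j]$ and the vector $l$. We write $K_j,W_j,a_j,b_j$ for the functions of this chain. By Theorem 2, the membership of each instance depends on at most one coordinate within the cell. Hence, for all $x$ in the cell,
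$$K(x)=K(l)+\sum_jK_j(x_j),\qquad W(x)=W(l)+\sum_jW_j(x_j).\tag{5}$$

The *slack* of side $j$ is $L_j=K_j(h_j)$. It is the number of pivotal instances, so $L_j<N_j$. Put $s=K(l)$ and $L=\sum_jL_j$. All sizes in the cell lie in $[s,s+L]$, and $s+L\le n$. Let $u$ and $v$ be the sides with the largest and second largest slack, with ties broken by index.

For each integer $\sigma\in[s,s+L-L_u]$, define an admissible vector $\xi(\sigma)$ in the cell by
$$\xi_u(\sigma)=a_u(\sigma),\qquad \kappa(\sigma)=\sigma+K_u(\xi_u(\sigma)),\qquad \xi_j(\sigma)=b_j(\kappa(\sigma))\quad(j\ne u).$$
The values $\kappa(\sigma)$ lie in $[s,s+L]$. By Theorem 4(i), $\kappa$ is strictly increasing and every coordinate of $\xi$ is nondecreasing.

**Theorem 5** *If the cell violates $G$, then some $\xi(\sigma)$ violates $G$.*

*Proof* Let $x$ be a violating vector of the cell, and put $\sigma=K(x)-K_u(x_u)$. By (5), $\sigma$ lies in the required range. By (5) and the definition of $a_u$, the vector $x'=x[u\to a_u(\sigma)]$ also violates $G$. Its size is $\kappa=\kappa(\sigma)$.

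Let $\lambda=\lambda_\kappa$. The vector $\xi=\xi(\sigma)$ agrees with $x'$ on side $u$, and it maximizes $W_j-\lambda K_j$ on every other side. By (5) and (2),
$$W(\xi)-\lambda K(\xi)\ \ge\ W(x')-\lambda\kappa\ >\ G(\kappa)-\lambda\kappa\ \ge\ G(K(\xi))-\lambda K(\xi).$$
Thus $\xi$ violates $G$. □

When following this path, we may ignore the changes of one side $i$ and optimize that side directly. The procedure *Scan*$(i)$ lists the distinct vectors that arise from $\xi(\sigma)$ by deleting coordinate $i$. By monotonicity, each next vector can be found by binary search on $\sigma$. The procedure completes each listed vector with the position
$$a_i\Big(s+\sum_{j\ne i}K_j(\xi_j(\sigma))\Big)$$
and tests it for violation. This completion maximizes $W-G(K)$ over side $i$. By Theorem 5, *Scan*$(i)$ therefore decides correctly whether the cell violates $G$.

Let $\delta_j$ be the number of $\sigma$ with $\xi_j(\sigma-1)\ne\xi_j(\sigma)$. Then *Scan*$(i)$ takes time $\tilde O(1+\sum_{j\ne i}\delta_j)$. Our *pruning test* alternates between the steps of *Scan*$(u)$ and *Scan*$(v)$, and it stops as soon as one of them finishes.

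#### 5.2.2 The Total Cost

A single cell can have many changes. However, the cells of a line share most of their switch values, while their size ranges move steadily upwards. Each switch value is therefore relevant to only a limited number of them.

**Theorem 6** *For fixed $D\ge2$ and any concave $G$, the set of cells that violate $G$ can be computed deterministically in time $\tilde O(n^{D/2})$.*

*Proof* By Theorems 3 and 4, it suffices to show that
$$\sum_{\text{cells}}\ \min_{i\in\{u,v\}}\ \sum_{j\ne i}\delta_j=\tilde O(n^{D/2}).\tag{6}$$
If $L_v=0$, then $\delta_j=0$ for all $j\ne u$, and the cell contributes nothing. We group the other cells into $\tilde O(1)$ *classes*. The cells of a class have the same type, the same sides $u$ and $v$, and the same powers of two $\ell_u,\ell_v$ with
$$\ell_u\le L_u<2\ell_u,\qquad \ell_v\le L_v<2\ell_v.$$
Fix a class, a side $i\in\{u,v\}$, and an $i$-line of the class. Order the cells of this line by their intervals on side $i$, which are disjoint.

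*Step 1: Sizes increase along the line.* Let $j\ne i$, and let $y$ be a position in the common interval on side $j$. Consider consecutive cells with lower corners $l$ and $l^+$. Let $h_i$ and $L_i$ refer to the earlier one. Since $l^+_i>h_i$, monotonicity of $K$ and (5) give
$$K(l^+[j\to y])\ \ge\ K(l[j\to y][i\to h_i])\ =\ K(l[j\to y])+L_i\ \ge\ K(l[j\to y])+\ell_i.\tag{7}$$
In particular, taking $y=l_j$ shows that $s$ increases by at least $\ell_i$ from one cell to the next.

*Step 2: The line has few subchains.* Let $j\ne i$, and suppose that $L_j<B$ in all cells of the line. We claim that their chains on side $j$ have, in total, $O(B\log n)$ distinct subchains with nonempty pivotal sets.

Along the line, only coordinate $i$ of the lower corner changes. Whether an instance $c$ is pivotal on side $j$ depends on that coordinate only through the condition $r_i(c)\le l_i$. Its status thus changes at most once. Every instance that is ever pivotal is therefore pivotal in the first or in the last cell, so there are fewer than $2B$ such instances.

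A dyadic subinterval that cuts $e\ge1$ of these instances has at most $e+1\le2e$ different pivotal sets along the line. Each instance is cut by $O(\log n)$ dyadic intervals. Summing over the subintervals proves the claim.

*Step 3: Changes on a side $j\notin\{u,i\}$.* Suppose that $\xi_j(\sigma-1)\ne\xi_j(\sigma)$. Then $b_j(t-1)\ne b_j(t)$ for some integer $t\in(\kappa(\sigma-1),\kappa(\sigma)]$. By Theorem 4(ii), a subchain with a nonempty pivotal set has $\beta=t\in[s,s+L]$. We charge the change to this subchain. Different changes on side $j$ of one cell have different values of $t$, so they charge different subchains.

We have $L<2D\ell_u$. By Step 1, a fixed value $\beta$ lies in $[s,s+L]$ for at most $1+2D\ell_u/\ell_i=O(\ell_u/\ell_i)$ cells of the line. Step 2 applies with $B=2\ell_v$, because $L_j\le L_v$. Hence
$$\sum_{\text{line}}\delta_j=O\Big(\frac{\ell_u\ell_v}{\ell_i}\log n\Big).$$

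*Step 4: Changes on side $u$, when $i=v$.* Suppose that $\xi_u(\sigma-1)\ne\xi_u(\sigma)$. By Theorem 4(ii), a subchain with a nonempty pivotal set and some left end $y$ has $\alpha=\sigma+K_u(y)$. We charge the change to this subchain. Within one cell, the subchain determines $\sigma$, so it is charged at most once.

With $s'=K(l[u\to y])=s+K_u(y)$, we have
$$s'\le\alpha\le s'+L-L_u<s'+2D\ell_v.$$
By (7), $s'$ increases by at least $\ell_v$ from cell to cell. A fixed subchain is thus charged by at most $2D+1$ cells. Step 2 with $B=2\ell_u$ gives
$$\sum_{\text{line}}\delta_u=O(\ell_u\log n).$$

*Step 5: Combining the two scans.* By Steps 3 and 4, the sum $\sum_{j\ne u}\delta_j$ totals $O(\ell_v\log n)$ on each $u$-line. The sum $\sum_{j\ne v}\delta_j$ totals $O(\ell_u\log n)$ on each $v$-line. Up to a factor $O(\log n)$, the contribution of the class to (6) is therefore at most
$$\min(\Lambda_u\ell_v,\ \Lambda_v\ell_u)\ \le\ \sqrt{\Lambda_u\Lambda_v\ell_u\ell_v}\ \le\ \sqrt{\Lambda_u\Lambda_vN_uN_v}\ \le\ (4m)^{D/2}.\tag{8}$$
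The last inequality is (3). Summing over the classes proves (6). □

### 5.3 Algorithms

Cells that survive the pruning test are solved directly. By (5), the admissible stamp points of a cell form a translated Minkowski sum of $D$ sets, each with at most $\sqrt m$ points. We compute the upper hull of each set and merge the edges by slope. This gives the upper hull of the cell, with an admissible vector for each vertex, in time $\tilde O(\sqrt n)$. The same method applies to any box of positions inside a cell.

#### 5.3.1 Computing the Hull

The algorithm uses the hull of a random half of the cells to prune the other half.

**Theorem 7** *For a monotone template with a fixed number $D\ge2$ of sides, the upper hull of all admissible stamp points can be computed exactly, with a description for each vertex, in expected time $\tilde O(n^{D/2}+n^{3/2})$. For $D\ge3$, this is $\tilde O(n^{D/2})$. The same bound holds for the stamp points of any given nonempty family of cells.*

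*Proof* Let $R_0$ be the family. First find an admissible vector of smallest size and one of largest size in its cells. By monotonicity, it suffices to inspect the smallest and the largest admissible vector of each cell. Call the two vectors *anchors*.

For $R\subseteq R_0$, let $H_R$ be the upper hull of the anchors and the cells in $R$. Extend it to a concave function on $\{0,\dots,n\}$ by prolonging its first and last edge, or as a constant if it is a single point. The algorithm proceeds as follows.

1. Let $\rho=\lceil\log_2|R_0|\rceil$. For $i=0,\dots,\rho-1$, form $R_{i+1}$ by keeping each cell of $R_i$ independently with probability $1/2$.
2. Compute $H_{R_\rho}$ by solving the cells of $R_\rho$ directly.
3. For $i=\rho-1,\dots,0$, use Theorem 6 to find the cells of $R_i$ that violate $H_{R_{i+1}}$. Solve them directly. Compute $H_{R_i}$ from their vertices and those of $H_{R_{i+1}}$.

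A cell that does not violate $H_{R_{i+1}}$ cannot raise the hull, so the output is correct. The expected size of $R_\rho$ is at most one. It remains to count the violating cells in one round.

Condition on $R_i$, and put $R=R_{i+1}$. For $C\in R_i$, let $V_C$ be the event that $C$ violates $H_{R\setminus\{C\}}$. This event is independent of whether $C\in R$. No cell of $R$ violates $H_R$, so the expected number of violating cells is
$$\sum_C\Pr[C\notin R,\ V_C]=\sum_C\Pr[C\in R,\ V_C].\tag{9}$$

If $C\in R$ and $V_C$ holds, then removing $C$ changes $H_R$. Hence some vertex of $H_R$ is a stamp point of $C$ and of no other cell in $R$. This can be true for at most $n+1$ cells, so (9) is at most $n+1$.

Each of the $O(\log n)$ rounds therefore takes expected time $\tilde O(n^{D/2}+n\sqrt n)$. □

#### 5.3.2 Top-$k$ Search

Here the results are admissible vectors. Two different results may cover the same instances.

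**Theorem 8** *For a monotone template with a fixed number $D\ge2$ of sides and a ratio measure $q$, the $k$ best admissible vectors with positive score can be found in expected time $\tilde O(n^{D/2}+k\sqrt n)$. If fewer than $k$ vectors have a positive score, all of them are returned.*

*Proof* Define the *value* of a box inside a cell as the maximum of zero and the scores of its admissible vectors. By Theorem 1, the value can be computed in time $\tilde O(\sqrt n)$, together with a maximizer if the value is positive. For a family $R$ of cells, let $\tau_R$ be the $k$-th largest value, or zero if $|R|<k$.

Use the random families from the proof of Theorem 7, with $R_0$ the family of all cells. For each $R_i$ we compute a list of its $k$ best cells of positive value, or of all such cells if there are fewer. The list for $R_\rho$ is computed directly.

Given the list for $R=R_{i+1}$, apply Theorem 6 to $G_{\tau_R}$. By (1), this identifies exactly the cells of $R_i$ whose value exceeds $\tau_R$. Evaluating them and merging them into the list gives a valid list for $R_i$.

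Fewer than $k$ of these cells belong to $R$. To count the others, use (9), where $V_C$ is now the event that the value of $C$ exceeds $\tau_{R\setminus\{C\}}$. At most $k$ cells of $R$ satisfy this condition: among $k+1$ such cells, the one of smallest value would have $k$ others that are at least as good. A round thus takes expected time $\tilde O(n^{D/2}+k\sqrt n)$.

The final list either contains all cells of positive value, or its cells contain $k$ vectors that are at least as good as every vector outside them. It therefore suffices to search the listed cells, which we do as in Lawler (1972). Put them into a priority queue, and repeat the following at most $k$ times. Remove the best box and output its maximizer. Partition the rest of that box into at most $2D$ boxes, and insert those of positive value. Each repetition takes time $\tilde O(\sqrt n)$. □

For a symmetric measure, we run the algorithm for $T$ and for $-T$ and merge the results.

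#### 5.3.3 Size Constraints

Under a minimum support, the best subgroup need not lie on the unconstrained hull. Only the cells whose size range crosses a limit need additional work.

**Theorem 9** *For a monotone template with a fixed number $D\ge2$ of sides and integers $n_0\le n_1$, the upper hull of the admissible stamp points with $n_0\le K\le n_1$ can be computed, or found to be empty, in expected time $\tilde O(n^{(D+1)/2})$.*

*Proof* Discard the cells whose range $[s,s+L]$ is disjoint from $[n_0,n_1]$. Apply Theorem 7 to those whose range is contained in it. The range of every remaining cell contains $n_0$ or $n_1$.

In a remaining cell, tabulate for each side the largest admissible $W_j$ for every value of $K_j$. Combine the tables by $(\max,+)$-convolution, with side $u$ last. By (5), this gives the largest target sum for every size in the cell, together with a vector that attains it. The time is
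$$\tilde O\big(\sqrt n+(1+L_u)(1+L_v)\big)=\tilde O\big(\sqrt n\,(1+L_v)\big).$$

Now consider a class from the proof of Theorem 6. By Step 1 of that proof, a $u$-line contains $O(1)$ remaining cells, and a $v$-line contains $O(\ell_u/\ell_v)$. The sum of $L_v$ over the remaining cells of the class is therefore $O(\min(\Lambda_u\ell_v,\Lambda_v\ell_u))$. By (8), this is $O(n^{D/2})$.

Together with Theorem 3, this bounds the total time by $\tilde O(n^{(D+1)/2})$. Finally, we take the upper hull of all computed points that satisfy the size limits. □

### 5.4 Summary: Descriptions and their Running Times

Table 1 compares Theorem 7 with plain enumeration. In each row, the upper and lower hulls for the target serve all mean-based measures, the variance reduction and the interclass variance. The hulls for the ranks serve the two rank-sum measures.

**Table 1** Expected time for computing the hull. All parameters other than $n$ are fixed.

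| Description | Threshold vectors | Theorem 7 |
|---|---|---|
| Box on three attributes | $O(n^6)$ | $\tilde O(n^3)$ |
| Box on $d\ge2$ attributes | $O(n^{2d})$ | $\tilde O(n^d)$ |
| Conjunction of $D\ge3$ one-sided conditions | $O(n^D)$ | $\tilde O(n^{D/2})$ |
| At least $h$ of $D\ge3$ one-sided conditions | $O(n^D)$ | $\tilde O(n^{D/2})$ |
| Union of $b\ge2$ boxes on $d$ attributes each | $O(n^{2bd})$ | $\tilde O(n^{bd})$ |
| Box minus box, on $d$ attributes each | $O(n^{4d})$ | $\tilde O(n^{2d})$ |

If the attributes must be chosen as well, we process one template for each choice. With $z\ge d$ numerical attributes, the search over all conjunctions of at most $d\ge2$ intervals takes expected time $\tilde O(\binom zd n^d)$.

## 6 Conclusions

We studied exhaustive subgroup discovery in which neither the target nor the describing attributes are discretized. For monotone templates with a fixed number $D\ge3$ of thresholds, the whole hull of stamp points can be computed in expected time $\tilde O(n^{D/2})$. Up to logarithmic factors, optimizing all the mean-based measures over boxes thus takes no longer than the classical algorithm needs for one linear measure.

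The analysis uses two properties of the subgroup size. It is monotone in the thresholds, and its increase along a side equals the number of pivotal instances. Non-monotone descriptions lose the first property, and arbitrary real instance weights lose the second. We do not know whether the exponent $D/2$ can be attained in these settings. Other open questions are a deterministic hull algorithm with the same bound, the removal of the factor $\sqrt n$ for size constraints, and the practical performance of the pruning test.

## Appendix

**Lemma 1** *A family of cells of one type has at most $(4m)^{D/2}$ members. For any two distinct sides $u$ and $v$, its numbers of lines satisfy $\Lambda_u\Lambda_vN_uN_v\le(4m)^D$.*

*Proof* We first examine the partner map. If $j$ has a partner, then $p(j)$ has a collision at scale $2N_j$, so $N_{p(j)}\le N_j$. On a cycle $j_1,\dots,j_e$ of the map, all lengths are therefore equal to some $N$. Take subscripts modulo $e$. Both $j_{t-1}$ and $j_{t+1}$ collide with $j_t$ at scale $2N$. The partner is the smallest such side, so $j_{t+1}\le j_{t-1}$. Summing over $t$ forces equality throughout. Hence every cycle has length two.

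The interval of a cell on side $j$ can be specified in two ways.

- It can be specified *directly*, with $m/N_j$ possibilities.
- If $j$ has a partner whose interval is known, it can be specified *relatively*, with at most $4N_j$ possibilities.

To see the second bound, note that the partner's interval lies in a unique dyadic interval of length $2N_j$. That interval cuts fewer than $2N_j$ instances. By the definition of the partner, one of them is also cut by the dyadic parent of the interval on side $j$. This instance determines the parent, and it remains to choose one of its two halves.

We now use two schemes. The first specifies all sides except $u$, and so bounds $\Lambda_u$. The second specifies all sides except $v$, and so bounds $\Lambda_v$. Side $v$ is specified directly in the first scheme, and side $u$ directly in the second.

Consider a side $j\notin\{u,v\}$. If it has no partner, then $N_j=\sqrt m$, and we specify it directly in both schemes. Otherwise, we specify it relatively in one scheme and directly in the other. The scheme for the relative specification is chosen as follows.

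- If $p(j)=u$, choose the second scheme.
- If $p(j)=v$, choose the first scheme.
- If $j$ and $p(j)\notin\{u,v\}$ form a cycle, choose the first scheme for the smaller of the two indices and the second for the larger.
- In all other cases, choose the first scheme.

In each scheme, the partner of every relatively specified side is also specified. Moreover, each cycle contains at most one relatively specified side. The intervals can therefore be determined one after another.

For each side $j\notin\{u,v\}$, the numbers of possibilities in the two schemes have a product of at most $4m$. Thus
$$\Lambda_u\Lambda_v\le\frac m{N_v}\cdot\frac m{N_u}\cdot(4m)^{D-2},$$
which proves the second claim.

For the first claim, let both schemes specify all $D$ sides. Use the same rules, without the cases that involve $u$ or $v$. Each scheme then determines the whole cell, so the square of the number of cells is at most $(4m)^D$. □
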